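# A SHORT PROOF OF THE DIFFERENCE-OF-CONVEX-SOS DECOMPOSITION THEOREM FOR POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Y.S. Niu proved that every real polynomial is a difference of two convex sums of squares of the smallest possible degree, and that such a decomposition can be found by semidefinite programming. We derive both statements from one formula. If $\deg p\le 2d$ with $d\ge1$, and $\rho$ is $2d-1$ times the sum of the absolute values of the coefficients of $p$, then $p+\rho(1+\|x\|^2)^d$ and $\rho(1+\|x\|^2)^d$ are convex sums of squares. The proof consists of computing a second derivative and completing squares. For rational $p$, it also gives an exact feasible point of the semidefinite program, in time polynomial in the size of the dense coefficient vector.

**Key words.** DC decomposition, sums of squares, SOS-convexity, DSOS, DCSOS

**AMS subject classifications.** 90C26, 90C22, 90C23

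## 1. Introduction

Write $\mathbb R[x]$ for the real polynomials in $x=(x_1,\dots,x_n)$, and $\mathbb R[x]_k$ for those of degree at most $k$. Let $\|x\|$ be the Euclidean norm, and let $\|p\|_1$ be the sum of the absolute values of the coefficients of a polynomial $p$. To treat the problem

$$(P)\qquad \min\{p(x):x\in\mathcal D\}$$

over a convex set $\mathcal D$ by difference-of-convex (DC) programming, one first needs convex functions $g$ and $h$ with $p=g-h$. The main theorem of Y.S. Niu [10, Theorem 2.14] says that for $p\in\mathbb R[x]_{2d}$ they can be chosen to be convex sums of squares in $\mathbb R[x]_{2d}$. Its computational part [10, Theorem 2.15] says that they can be found in polynomial time through a semidefinite program (SDP). We follow the statements and numbering of the preprint [10]; the journal version is [11].

The earlier proofs known to us follow two routes. The first goes through an interior point of the cone of SOS-convex polynomials. A.A. Ahmadi and G. Hall [2] constructed one by induction on $n$, and Niu combined their result with a theorem of J.W. Helton and J. Nie [7]. Later, A.A. Ahmadi, A. Chaudhry and J. Zhang [1, Lemma 2] showed that $\|x\|^2+\|x\|^{2d}$ is an interior point, by induction on $d$ with Schur complements. The second route expands $p$ in even powers of affine functions. This is done by polarization in [10, Section 4.2], and by solving a linear system in the work of H. Zhang and Y.S. Niu [13].

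We use instead the formula

$$p=(p+\rho q^d)-\rho q^d,\qquad q=1+\|x\|^2,\qquad \rho=(2d-1)\|p\|_1. \tag{1.1}$$

Its ingredients have precedents. Adding and subtracting a multiple of $\|x\|^2$ is a standard way to obtain a DC decomposition on a compact set [12]. Absorbing cross terms into squares is the diagonal dominance argument of [2, 3]; see also the coefficient conditions of J.B. Lasserre [8]. Powers of $q$ are used as sum-of-squares perturbations by M.R. Bender et al. [4, Section 7]. The closest argument is that of [1], which splits the Hessian of $\|x\|^{2d}$ as we split that of $q^d$. The same Hessian formula appears in G. Blekherman's study of convex forms [5].

This paper contributes: (i) a self-contained proof that both terms of (1.1) are convex sums of squares; (ii) as a consequence, an exact solution of the associated SDP in closed form. The proof is short because $q^k$ already contains the square of every monomial of degree at most $k$. One identity therefore handles both the polynomial and its Hessian, and we need no induction, duality, polarization or result on cones.

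Section 2 contains the complete proof. Section 3 states the resulting algorithm and compares it with the earlier approaches. Section 4 concludes.

## 2. Polynomial decompositions by completing squares

### 2.1. SOS, CSOS and SOS-convex polynomials

Monomials are taken with coefficient one. With new variables $y=(y_1,\dots,y_n)$, put

$$f''=\frac{d^2}{dt^2}f(x+ty)\Big|_{t=0}=y^T\nabla^2f(x)\,y .$$

**Definition 2.1.** A polynomial $f$ is *SOS* if it is a sum of squares of real polynomials, *CSOS* if it is SOS and convex, and *SOS-convex* if $f''$ is SOS in $(x,y)$. A *DSOS* (resp. *DCSOS*) *decomposition* of $p$ is an identity $p=g-h$ with $g$ and $h$ both SOS (resp. CSOS). Its *degree* is $\max\{\deg g,\deg h\}$.

As in [10], the corresponding subsets of $\mathbb R[x]$ are written $\mathrm{SOS}_n$, $\mathrm{CSOS}_n$, $\mathrm{DSOS}_n$ and $\mathrm{DCSOS}_n$. A second index $k$ means intersection with $\mathbb R[x]_k$. Note that an SOS-convex polynomial has a positive semidefinite Hessian everywhere, so it is convex.

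**Lemma 2.2.** *Let $W$ be a sum of squares of monomials. Suppose that each monomial of $f$ is a product $uv$ of monomials whose squares are among the summands of $W$. Then $f+tW$ is SOS for every $t\ge\|f\|_1$.*

**Proof.** For such $u$ and $v$, equal or not,

$$2(W\pm uv)=(W-u^2)+(W-v^2)+(u\pm v)^2 \tag{2.1}$$

is SOS. Hence $|c|W+c\,uv$ is SOS for each term $c\,uv$ of $f$. Sum over the terms and add $(t-\|f\|_1)W$. ∎

### 2.2. DSOS and DCSOS decompositions

**Theorem 2.3.** *Let $d\ge1$, $p\in\mathbb R[x]_{2d}$, $q=1+\|x\|^2$ and $\rho\ge(2d-1)\|p\|_1$. Then $g=p+\rho q^d$ and $h=\rho q^d$ are SOS and SOS-convex. In particular, $p=g-h$ is a DCSOS decomposition of degree at most $2d$.*

**Proof.** It suffices to treat $g$, since $h$ is the case $p=0$. When multiplied out, $q^k$ is a sum of squares of monomials, and it includes the square of every monomial of degree at most $k$. Each monomial of $p$ is a product of two monomials of degree at most $d$. So $g$ is SOS by Lemma 2.2 with $W=q^d$.

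Differentiating twice gives

$$g''=\Big[\,p''+2d\rho\,\|y\|^2q^{d-1}\Big]+4d(d-1)\rho\,(x^Ty)^2q^{d-2}. \tag{2.2}$$

The last term is SOS, and is absent if $d=1$. By the product rule, the second derivative of a monomial of degree $k\le2d$ is a sum of $k(k-1)$ monomials. Each has the form $(y_iu)(y_jv)$, where $u,v$ are monomials in $x$ of degree at most $d-1$. Thus $\|p''\|_1\le2d(2d-1)\|p\|_1\le2d\rho$, and the bracket is SOS by Lemma 2.2 with $W=\|y\|^2q^{d-1}$. ∎

Note that the case $\rho=1$ puts the $\|\cdot\|_1$-ball of radius $1/(2d-1)$ around $q^d$ in $\mathbb R[x]_{2d}$ inside $\mathrm{CSOS}_{n,2d}$. The full dimensionality of this cone, on which the proof of [10, Theorem 2.14] rests, is here a by-product.

We can now read off every assertion of that theorem.

**Corollary 2.4.** *For all integers $n,d\ge0$:*

1. *$\mathrm{CSOS}_n\subset\mathrm{SOS}_n$ and $\mathrm{CSOS}_{n,2d}\subset\mathrm{SOS}_{n,2d}$.*
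2. *$\mathrm{SOS}_{n,2d}\subset\mathrm{SOS}_{n,2d+2}\cap\mathrm{DSOS}_{n,2d}$ and $\mathrm{CSOS}_{n,2d}\subset\mathrm{CSOS}_{n,2d+2}\cap\mathrm{DCSOS}_{n,2d}$.*
3. *$\mathbb R[x]_{2d}=\mathrm{DCSOS}_{n,2d}=\mathrm{DSOS}_{n,2d}$, and the components can be taken in $\mathbb R[x]_{2d}$.*
4. *$\mathbb R[x]_{2d+1}\subset\mathrm{DCSOS}_{n,2d+2}$ and $\mathbb R[x]=\mathrm{DCSOS}_n=\mathrm{DSOS}_n$.*
5. *The least degree of a DSOS (resp. DCSOS) decomposition of $p\neq0$ is $2\lceil\deg(p)/2\rceil$.*

**Proof.** Items 1 and 2 hold by definition. Item 3 is Theorem 2.3 if $d\ge1$, and a constant $c$ equals $(c+|c|)-|c|$. Item 4 follows from item 3.

For item 5, a nonzero SOS polynomial has even degree, because its leading form is nonnegative. The degree of a decomposition is therefore even and at least $\deg p$. Item 3 shows that the resulting bound is attained. ∎

### 2.3. Exact solution of the semidefinite program

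Let $n,d\ge1$, and let $N=\binom{n+2d}{n}$ be the length of the dense coefficient vector of $p\in\mathbb R[x]_{2d}$. This covers degree $2d-1$ as well, since padding with zeros lengthens the vector only by the factor $(n+2d)/(2d)$.

Let $b$ list the monomials in $x$ of degree at most $d$. Let $w$ list the products $y_iu$, where $u$ is a monomial in $x$ of degree at most $d-1$. In Gram matrix form, the constraints of [10, Theorem 2.15] are

$$p=b^T(Q_1-Q_2)b,\qquad Q_1,Q_2\succeq0, \tag{2.3}$$

$$(b^TQ_kb)''=w^TR_kw,\qquad R_k\succeq0\qquad(k=1,2). \tag{2.4}$$

The equations are linear in the matrices, so these are SDP constraints. Any solution of (2.3) gives a DSOS decomposition, and this decomposition is DCSOS if (2.4) holds too.

**Theorem 2.5.** *Let $n,d\ge1$ and $p\in\mathbb R[x]_{2d}$. The SDP (2.3)–(2.4) is feasible, and an exact solution can be computed with a number of arithmetic operations and comparisons polynomial in $N$. If $p$ is rational, so is this solution, and the running time is polynomial in $N$ and the bit length of the coefficients.*

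**Proof.** We rewrite the preceding proofs with matrices. In Lemma 2.2, let $D\succeq I$ be the diagonal Gram matrix of $W$, indexed by the monomials whose squares occur in $W$. Let $A$ be the sum of $\frac c2(e_ue_v^T+e_ve_u^T)$ over the terms $c\,uv$ of $f$, where $e_u$ denotes a coordinate vector. Then $A$ is a Gram matrix of $f$. Identity (2.1) becomes

$$2D\pm(e_ue_v^T+e_ve_u^T)=(D-e_ue_u^T)+(D-e_ve_v^T)+(e_u\pm e_v)(e_u\pm e_v)^T,$$

so $A+tD\succeq0$ for $t\ge\|f\|_1$.

Let $(A,D)$ and $(\tilde A,\tilde D)$ be these matrices for $(f,W)=(p,q^d)$ and $(p'',\|y\|^2q^{d-1})$ respectively. If $d\ge2$, write $q^{d-2}=\sum_u m_uu^2$, define the $0$–$1$ vector $a_u$ by $a_u^Tw=(x^Ty)u$, and put $E=\sum_um_ua_ua_u^T\succeq0$. If $d=1$, put $E=0$. With $\rho=(2d-1)\|p\|_1$, formula (2.2) and the bound $\|p''\|_1\le 2d\rho$ show that

$$Q_2=\rho D,\qquad Q_1=A+Q_2,\qquad R_2=2d\rho\tilde D+4d(d-1)\rho E,\qquad R_1=\tilde A+R_2$$

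solve (2.3)–(2.4).

These matrices have order at most $nN$, and $n,d\le N$. Their entries are explicit sums of polynomially many terms. Each term is a coefficient of $p$, or its absolute value, times a half-integer of polynomial bit length, since the multinomial coefficients involved are at most $(n+1)^d$. Both complexity bounds follow. ∎

## 3. A practical DCSOS decomposition

### 3.1. Decomposition algorithm

The matrices of Theorem 2.5 are needed only as certificates. The decomposition itself requires a single number.

---

**Algorithm 3.1** Closed-Form DCSOS Decomposition

**Input:** A nonconstant polynomial $p$ with $J$ terms.

**Output:** A DCSOS decomposition $p=g-h$ of minimal degree.

**Step 1:** Set $d=\lceil\deg(p)/2\rceil$ and $\rho=(2d-1)\|p\|_1$.

**Step 2:** Set $h=\rho(1+\|x\|^2)^d$ and $g=p+h$.

**return** $(g,h)$.

---

Given $d$, this takes $O(J)$ arithmetic operations and comparisons if the power is left unexpanded.

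**Example 3.1.** For $p=3x_1x_2^2$, taken from [10, Example 4.1], we get $d=2$, $h=9q^2$ and $g=p+9q^2$. Completing squares gives

$$g=\tfrac32(x_1+x_2^2)^2+\big[9q^2-\tfrac32x_1^2-\tfrac32x_2^4\big],$$

$$\begin{aligned}g''={}&3(y_2+x_1y_2)^2+6(y_1+x_2y_2)^2+72(x^Ty)^2\\&+\big[36\|y\|^2q-3y_2^2-3x_1^2y_2^2-6y_1^2-6x_2^2y_2^2\big].\end{aligned}$$

Both brackets are positive combinations of squares of monomials.

The next proposition, used only for comparison, bounds the number of squares. Its second part is the classical partial derivative bound (see [9]). Sharper bounds for powers of linear forms are given, in the DC setting, in [6, Theorem 3.2].

**Proposition 3.2.**

1. *The components returned by Algorithm 3.1 are explicit sums of $O(Jdn^2)$ squares.*
2. *Any expression of $x_1\cdots x_{2d}$ as a linear combination of powers of affine functions has at least $\binom{2d}{d}$ terms.*

**Proof.** 1. Put $x_0=1$. The power $q^k$ is a square for even $k$, and equals $\sum_{i=0}^n(x_iq^{(k-1)/2})^2$ for odd $k$. A monomial of degree at most $d$ can be written $u=x_{i_1}\cdots x_{i_d}$ with $0\le i_k\le n$. By telescoping,

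$$q^d-u^2=\sum_{k=1}^d(x_{i_1}\cdots x_{i_{k-1}})^2\,(q-x_{i_k}^2)\,q^{d-k},$$

which is a sum of at most $dn(n+1)$ squares. By (2.1), each term of $p$ contributes at most $2dn(n+1)+1$ squares to $g$. The remaining multiple of $q^d$ in $g$, and $h$ itself, each need at most $n+1$.

2. Suppose $x_1\cdots x_{2d}=\sum_{j=1}^r\lambda_j\ell_j^{k_j}$ with $\ell_j$ affine. All partial derivatives of order $d$ lie in the span of the polynomials $\ell_j^{k_j-d}$ with $k_j\ge d$, which has dimension at most $r$. These derivatives include $\binom{2d}{d}$ distinct monomials. ∎

### 3.2. Comparisons with earlier proofs

**Table 3.1.** *Proofs of the minimal degree decomposition theorem*

| Proof | Main ingredients | How a decomposition is obtained |
|---|---|---|
| Cone argument [10, Section 2] | Interior point built by induction ([2] or [1]); Helton–Nie theorem [7] | Solve an SDP |
| Polarization [10, Theorem 4.4 and (4.8)] | Alternating identity over subsets | Sum up to $4^d$ powers per monomial |
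| Power sums [13] | Nonsingularity of the power-product matrix | Solve a linear system of order $N$ |
| Theorem 2.3 | Identities (2.1) and (2.2) | Add the absolute values of the coefficients |

For existence alone there is also a classical duality argument, which is no longer than ours. A linear functional that vanishes on $(1+a^Tx)^{2d}$ for every $a$ vanishes on each monomial, as one sees by expanding in $a$. Hence these convex squares span $\mathbb R[x]_{2d}$. That argument does not exhibit a decomposition. To compute one, it must be supplemented by a finite spanning family and a way to find the coefficients, as in the second and third rows of the table.

Our claim of greater simplicity concerns the full result: existence, minimal degree and polynomial-time computation. In Theorem 2.3 the decomposition is written down at the outset, and only its verification remains. The output is also simpler for some polynomials. By Proposition 3.2, every construction by powers of affine functions needs exponentially many terms for $x_1\cdots x_{2d}$, whereas (1.1) with $n=2d$ needs $O(d^3)$ squares.

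## 4. Conclusion and Perspectives

Adding an explicit multiple of $(1+\|x\|^2)^d$, with $d\ge1$, makes any polynomial of degree at most $2d$ both SOS and SOS-convex. This proves the DSOS and DCSOS decomposition theorem with minimal degree and solves the associated feasibility SDP exactly.

The constant $\rho$ was chosen to keep the proof short, and we do not claim that it is the smallest possible. Nor do we claim that (1.1) is undominated, or that its Hessian certificates are diagonally dominant, in the sense of [2]. Since excess curvature in $h$ can slow down DC algorithms, it would be useful to find smaller explicit constants and to test the decomposition numerically.
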